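# Simultaneous Stabilizability of Unstable Traffic Flow on Two Connected Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when one ramp meter, located at the junction of two congested roads, can stabilize both of them. Each road follows the Aw-Rascle-Zhang (ARZ) model, and the flow is prescribed at the two outer ends. The traffic may be unstable. Each road has an explicit growth rate $\sigma$, which is positive exactly when its traffic is absolutely unstable. If the upstream road is not marginally stable, we prove that the nonlinear network is locally exponentially stabilizable in $C^1$ for all road lengths if and only if $\sigma_{\rm down}\le\max\{0,\sigma_{\rm up}\}$. When this inequality fails, there is an infinite set of critical pairs of lengths, of measure zero, at which the linearized network carries a growing oscillation that no ramp input affects. If the upstream road is marginally stable, the network is stabilizable for all lengths. Our feedback laws need no dissipativity assumption, but we do not claim that they are robust to delays.

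## I. Introduction

Stop-and-go waves are a main reason for using second-order traffic models such as the ARZ model [1], [2]. Uniform traffic becomes unstable in these models when the subcharacteristic condition fails [3]. The instability is called *convective* if a growing disturbance is carried away from its source, and *absolute* if it also grows at the source. This distinction has been studied for traffic in [4]–[6].

Backstepping ramp metering laws were designed for one ARZ segment in [7]. Yu, Auriol and Krstic [8] then considered two roads coupled as in [9], and stabilized the linearized traffic on both sides of a ramp. An output-feedback version followed in [10]. In [8] the pressure $p$ and the equilibrium speed $V$ satisfy $V+p=\text{const}$. The traffic is then marginally stable, and the linearized equations are triangular.

For general linear hyperbolic systems, actuation at an interior node was treated by Redaud, Auriol and Niculescu [11] under a controllability assumption. The most general result we know is due to Braun, Auriol and Brivadis [12]. They stabilize linear networks that have a stable principal part and satisfy the Fattorini–Hautus condition. That condition is a hypothesis in these works, and [13] gives a chain of three systems whose couplings are tuned to violate it at $s=0$. Critical lengths are known for proportional boundary feedback on one interval [14], [15], where backstepping removes the obstruction. Lengths at which a linear system loses controllability are known for the Korteweg–de Vries equation [16].

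Two questions thus arise for the network of [8]. When the traffic is unstable, can a stop-and-go wave grow out of reach of the ramp? And when does it suffice to control the upstream road alone?

The main contribution of this paper is an answer in terms of one explicit number for each road, $\sigma_1$ downstream and $\sigma_2$ upstream. We consider congested steady states with prescribed outer flows.

- Provided the upstream road is not marginally stable, the nonlinear network is locally exponentially stabilizable for all lengths if and only if $\sigma_1\le\max\{0,\sigma_2\}$ (Theorem 3).
- Backstepping on the upstream road alone stabilizes the linearized network for all lengths if and only if $\sigma_1\le0$ (Theorem 4).
- If both roads are unstable, the linearized network is exactly controllable for all lengths if and only if $\sigma_1\le\sigma_2$ (Theorem 5).

These results decide, for this network, when the spectral hypothesis of [12] holds independently of the lengths. It can fail even when the boundary couplings are dissipative.

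Section II presents the model. Section III locates the modes that the ramp cannot reach and constructs the critical lengths. Section IV contains the feedback laws and the main theorems. An example is given in Section V, and Section VI concludes.

## II. Problem Statement

The outgoing road $i=1$ occupies $[0,L_1]$ and the incoming road $i=2$ occupies $[-L_2,0]$. We write $\mathrm j=\sqrt{-1}$.

### A. ARZ PDE model

Let $p_i$ and $V_i$ be smooth, with $p_i'>0$ and $V_i'<0$. We denote the density by $\rho_i$, the velocity by $v_i$ and the flow by $q_i=\rho_iv_i$, and we set $w_i=v_i+p_i(\rho_i)$. For $C^1$ solutions the ARZ model reads

$$
\begin{aligned}
\partial_tw_i+v_i\partial_xw_i&=(V_i(\rho_i)-v_i)/\tau_i,\\
\partial_tv_i+(v_i-\rho_ip_i'(\rho_i))\partial_xv_i&=(V_i(\rho_i)-v_i)/\tau_i,
\end{aligned}\tag{1}
$$

where $\tau_i>0$ is the relaxation time. No relation between $p_i$ and $V_i$ is imposed.

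### B. Boundary conditions

Following [8], we take

$$
\begin{gathered}
q_2(-L_2,t)=q_2^\star,\qquad q_1(L_1,t)=q_1^\star,\qquad w_1(0,t)=w_2(0,t),\\
q_1(0,t)=q_2(0,t)+U^\star+U_0(t).
\end{gathered}\tag{2}
$$

Here $U^\star\ge0$ is a nominal ramp flow, equal to zero in [8]. The input $U_0$ may have either sign.

### C. Steady states

We fix $\rho_i^\star>0$ and $v_i^\star=V_i(\rho_i^\star)$ such that $w_1^\star=w_2^\star$ and $q_1^\star=q_2^\star+U^\star$. From now on $p_i'$ and $V_i'$ are evaluated at $\rho_i^\star$. Define

$$
\lambda_i=v_i^\star,\qquad \mu_i=\rho_i^\star p_i'-v_i^\star,\qquad c_i=-\rho_i^\star V_i'-v_i^\star .
$$

The characteristic speeds are $\lambda_i$ and $-\mu_i$, and $-c_i$ is the slope of the fundamental diagram. The following holds throughout.

**Assumption 1.** Both roads are congested: $\lambda_i>0$ and $\mu_i>0$.

### D. Linearized model in the Riemann coordinates

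We use the state $X=(f_1,g_1,f_2,g_2)$ and, on road $i$, the space variable $y$, where

$$
f_i=\frac{\lambda_i}{p_i'}(w_i-w_i^\star),\qquad g_i=-\frac{\mu_i}{p_i'}(v_i-v_i^\star),\qquad y=\Big(\frac1{\lambda_i}+\frac1{\mu_i}\Big)x .
$$

The roads become $[0,\kappa_1]$ and $[-\kappa_2,0]$, where $\kappa_i=L_i/\lambda_i+L_i/\mu_i$ is the round-trip time. We put $\kappa=\kappa_1+\kappa_2$. Since $q_i-q_i^\star=f_i-g_i+O(|X|^2)$, the linearization of (1)–(2) is

$$
m_i\partial_tf_i+\partial_yf_i=-a_if_i-b_ig_i,\qquad n_i\partial_tg_i-\partial_yg_i=a_if_i+b_ig_i,\tag{3}
$$

$$
\begin{gathered}
f_2(-\kappa_2,t)=g_2(-\kappa_2,t),\qquad g_1(\kappa_1,t)=f_1(\kappa_1,t),\\
f_1(0,t)=\delta f_2(0,t),\qquad g_2(0,t)=u(t).
\end{gathered}\tag{4}
$$

The coefficients are $m_i=\mu_i/(\lambda_i+\mu_i)$, $n_i=1-m_i$, $\delta=\lambda_1p_2'/(\lambda_2p_1')>0$ and

$$
a_i=\frac{\mu_i(c_i+\lambda_i)}{\tau_i(\lambda_i+\mu_i)^2}>0,\qquad b_i=\frac{\lambda_i(c_i-\mu_i)}{\tau_i(\lambda_i+\mu_i)^2}.
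$$

The new input $u$ is related to the ramp flow by

$$
U_0(t)=u(t)-g_1(0,t)-(1-\delta)f_2(0,t).\tag{5}
$$

We also use $u=g_2(0,\cdot)$ as the input of the nonlinear system. The last equation of (2) then gives $U_0$ as a smooth function of $u$, $g_1(0,t)$ and $f_2(0,t)$, with linear part (5).

Road $i$ is *stable*, *marginally stable* or *unstable* according as $b_i<0$, $b_i=0$ or $b_i>0$. The setting of [8] is $b_1=b_2=0$. We define the *absolute growth rate*

$$
\sigma_i=b_i-a_i=\frac{c_i(\lambda_i-\mu_i)-2\lambda_i\mu_i}{\tau_i(\lambda_i+\mu_i)^2}.\tag{6}
$$

To see its meaning, consider an infinite road with an initial impulse in $f$ at $y=0$. The Laplace transform of $g(0,t)$ is proportional to $((s-\sigma)^2+4ab)^{-1/2}$. Hence $g(0,t)$ is a multiple of $e^{\sigma t}J_0(2\sqrt{ab}\,t)$, where $J_0$ is the Bessel function. This grows exactly when $\sigma>0$, which is absolute instability. Convective instability corresponds to $0<b\le a$.

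An initial state $X^0\in C^1$ is *compatible* if it satisfies the compatibility conditions of orders zero and one for the first line of (2). We call (1)–(2) *locally exponentially stabilizable* if there are $\varepsilon_0,C,\nu>0$ with the following property. For every compatible $X^0$ with $\|X^0\|_{C^1}\le\varepsilon_0$, some input yields a global $C^1$ solution such that

$$
\|X(t)\|_{C^1}\le Ce^{-\nu t}\|X^0\|_{C^1}.\tag{7}
$$

Our negative results therefore cover all inputs. In our stabilization results the input is produced by feedback. For (3)–(4), exponential stabilizability means the same estimate in $L^2$ for all $L^2$ data.

## III. Modes Hidden from the Ramp

### A. Characteristic functions

Consider a linear functional

$$
\ell(X)=\sum_{i=1}^2\int(m_i\varphi_if_i+n_i\psi_ig_i)\,dy .
$$

Integration by parts gives the adjoint eigenvalue problem of (3)–(4):

$$
\varphi_i'=m_is\varphi_i+a_i(\varphi_i-\psi_i),\qquad \psi_i'=-n_is\psi_i-b_i(\varphi_i-\psi_i),\tag{8}
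$$

with $\varphi_i=\psi_i$ at the outer end of road $i$, $\psi_1(0)=0$ and $\varphi_2(0)=\delta\varphi_1(0)$. For an adjoint eigenvector, the solutions of (3)–(4) satisfy

$$
\frac d{dt}\ell(X)=s\,\ell(X)+\psi_2(0)\,u .\tag{9}
$$

We call $s$ a *hidden mode* if it has an adjoint eigenvector with $\psi_2(0)=0$. The set of hidden modes is denoted by $\mathcal H=\mathcal H(\kappa_1,\kappa_2)$. Define

$$
P_i=s+a_i+b_i,\qquad K_i^2=(s-\sigma_i)^2+4a_ib_i=P_i^2-4b_is,\tag{10}
$$

$$
D_i(s,\eta)=\cosh\frac{K_i\eta}2-\frac{P_i}{K_i}\sinh\frac{K_i\eta}2 .\tag{11}
$$

The function $D_i$ is even in $K_i$, so it is entire in $s$.

**Lemma 1.** *We have $s\in\mathcal H$ if and only if $D_1(s,-\kappa_1)=D_2(s,\kappa_2)=0$.*

*Proof.* We drop the index $i$. The matrix of (8) is $\Gamma I+M$, where

$$
\Gamma=\frac{(m-n)s+a+b}2,\qquad M=\begin{pmatrix}(s-\sigma)/2&-a\\-b&-(s-\sigma)/2\end{pmatrix},\qquad M^2=\frac{K^2}4I .
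$$

Let $\eta$ be the signed distance from the outer end. The solution equal to $(1,1)$ at that end has $\psi=e^{\Gamma\eta}D(s,\eta)$. At the junction, $\eta=-\kappa_1$ on road 1 and $\eta=\kappa_2$ on road 2.

A nonzero solution with $\psi_i(0)=0$ has $\varphi_i(0)\neq0$. Because $\varphi_2(0)=\delta\varphi_1(0)$, the eigenvector of a hidden mode is nonzero on both roads, so both functions $D_i$ vanish. Conversely, if both vanish, the two solutions can be scaled to satisfy $\varphi_2(0)=\delta\varphi_1(0)$. ∎

If $\partial_t$ is replaced by $s$ in (3), the resulting system in $y$ has matrix $-(\Gamma I+M)^\top$. Its solution with $f_i=g_i=E$ at the outer end therefore satisfies

$$
f_i=E\,e^{-\Gamma_i\eta}D_i(s,\eta).\tag{12}
$$

### B. Location of the hidden modes

The next lemma shows that the nonreal zeros for an incoming road lie to the right of the line $\operatorname{Re}s=\sigma$, and those for an outgoing road lie to its left. The proof uses the energy identity familiar from strings damped at one end [17].

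**Lemma 2.** *Consider one road and let $l>0$.*

1. *If $b=0$, then $D(\cdot,\pm l)$ has no zeros.*
2. *If $s\notin\mathbb R$ and $D(s,\pm l)=0$, then $\pm(\operatorname{Re}s-\sigma)>0$.*
3. *If $s\in\mathbb R$ and $D(s,-l)=0$, then $b<0$ and $s<0$.*

*Proof.* If $b=0$, then $D(s,\eta)=e^{-(s+a)\eta/2}$. This proves the first claim.

Let $h(\eta)=K^{-1}\sinh(K\eta/2)$, so that $4h''=K^2h$, $h(0)=0$ and $h'(0)=1/2$. The equation $D(s,\pm l)=0$ means $2h'(l)=\pm Ph(l)$. In particular $h(l)\ne0$, since otherwise $h\equiv0$. Multiplying $4h''=K^2h$ by $\bar h$ and integrating, we get

$$
\pm2P|h(l)|^2=4\int_0^l|h'|^2d\eta+K^2\int_0^l|h|^2d\eta .
$$

Now $\operatorname{Im}P=\operatorname{Im}s$ and $\operatorname{Im}K^2=2(\operatorname{Re}s-\sigma)\operatorname{Im}s$. For nonreal $s$, the imaginary part gives

$$
\operatorname{Re}s-\sigma=\pm\frac{|h(l)|^2}{\int_0^l|h|^2d\eta},
$$

which proves the second claim.

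Finally, let $s$ be real with $D(s,-l)=0$. Suppose that $b>0$, or that $b<0$ and $s\ge0$. In both cases (10) gives $K^2\ge0$, and we take $K\geq 0$. Then $-P=K\coth(Kl/2)>K$, where the middle term means $2/l$ if $K=0$. Thus $P<0$ and $4bs=P^2-K^2>0$. If $b>0$, this forces $s>0$ and hence $P>0$, a contradiction. If $b<0$, it contradicts $s\ge0$. ∎

Lemmas 1 and 2 show that $\mathcal H$ is empty when $b_1b_2=0$. They also show that, for all lengths,

$$
\mathcal H\cap\{\operatorname{Re}s\ge0\}\subset\{s\notin\mathbb R:\ \sigma_2<\operatorname{Re}s<\sigma_1\}.\tag{13}
$$

If $b_1>0$, the whole of $\mathcal H$ lies in the set on the right.

### C. Critical lengths

The strip in (13) is sharp. When it is nonempty and neither road is marginally stable, any two long roads of comparable length are exponentially close to a pair with a hidden mode.

**Theorem 1.** *Let $b_1b_2\ne0$, $\Delta=\sigma_1-\sigma_2>0$ and $\alpha\in(0,1/2)$. There are $C,\kappa_0>0$ such that, whenever $\kappa\ge\kappa_0$ and $\kappa_1,\kappa_2\ge\alpha\kappa$, there exist $\kappa_1',\kappa_2'>0$ and $s\in\mathcal H(\kappa_1',\kappa_2')$ with*

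$$
|\kappa_1'-\kappa_1|+|\kappa_2'-\kappa_2|+|\operatorname{Re}s-r_0|\le Ce^{-\Delta\kappa_1\kappa_2/\kappa},
$$

*where*

$$
r_0=\frac{\sigma_1\kappa_1+\sigma_2\kappa_2+\ln|b_1/b_2|}{\kappa}.\tag{14}
$$

*Proof.* Let $\epsilon(s)$ denote any function that is holomorphic near infinity, vanishes there, and is real on the real axis. For $s=r+\mathrm j\omega$ with $r$ bounded and $\omega\to+\infty$, we have $\epsilon=O(\omega^{-1})$ and $\operatorname{Re}\epsilon=O(\omega^{-2})$.

Choose the branch $K_i=s-\sigma_i+\epsilon(s)$. By (10)–(11), for large $|s|$ the equation $D_i(s,\eta)=0$ is equivalent to

$$
e^{K_i\eta}=\frac{P_i+K_i}{P_i-K_i}=\frac{(P_i+K_i)^2}{4b_is}=\frac s{b_i}\,e^{\epsilon(s)} .\tag{15}
$$

We take logarithms with $\eta=-\kappa_1'$ and $\eta=\kappa_2'$. For $\kappa_i'\le2\kappa$, we obtain $s\in\mathcal H(\kappa_1',\kappa_2')$ as soon as

$$
\begin{aligned}
(\sigma_1-r)\kappa_1'&=\ln(\omega/|b_1|)+O(\kappa\omega^{-2}),\\
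(r-\sigma_2)\kappa_2'&=\ln(\omega/|b_2|)+O(\kappa\omega^{-2}),\\
\omega\kappa_i'&=N_i+O(\kappa\omega^{-1}),\qquad i=1,2 .
\end{aligned}\tag{16}
$$

The remainders are given continuous functions of $(r,\omega,\kappa_1',\kappa_2')$. The numbers $N_1\in-\pi/2+\arg b_1+2\pi\mathbb Z$ and $N_2\in\pi/2-\arg b_2+2\pi\mathbb Z$ may be chosen freely.

Without remainders and with $\kappa_i'=\kappa_i$, the first two equations have a solution $(r_0,\omega_0)$. Here $r_0$ is given by (14), and

$$
\ln\omega_0=\Delta\kappa_1\kappa_2/\kappa+O(1).
$$

In particular $\kappa/\omega_0\to0$ as $\kappa\to\infty$. With $t_i=\kappa_i/\kappa$, we have $\sigma_1-r_0=t_2\Delta+O(1/\kappa)$ and $r_0-\sigma_2=t_1\Delta+O(1/\kappa)$.

Choose $N_i$ so that $e_i=N_i-\omega_0\kappa_i\in[-\pi,\pi]$, and put

$$
\kappa_i'=\kappa_i+\frac{z_i}{\omega_0},\qquad \omega=\omega_0+\frac{z_3}\kappa,\qquad r=r_0+\frac{z_4}{\kappa\omega_0}.
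$$

After multiplying its first two equations by $\omega_0$, system (16) becomes

$$
\begin{aligned}
t_2\Delta z_1-t_1z_4&=o(1),&\qquad z_1+t_1z_3&=e_1+o(1),\\
t_1\Delta z_2+t_2z_4&=o(1),&\qquad z_2+t_2z_3&=e_2+o(1).
\end{aligned}
$$

The terms $o(1)$ are continuous in $z\in\mathbb R^4$. They tend to zero as $\kappa\to\infty$, uniformly for bounded $z$ and $t_i\ge\alpha$.

The matrix on the left has determinant $\pm t_1t_2\Delta$, so its inverse is uniformly bounded. The system thus takes the form $z=z^0+o(1)$, with $|z^0|\le R$ and $R$ independent of the lengths. For large $\kappa$, the right side maps the ball $|z|\le R+1$ into itself. Brouwer's theorem gives a solution in this ball, and the estimate follows from the size of $\omega_0$. ∎

## IV. State Feedback Control Design

### A. Unfolding of the network

A signal sent by $u$ travels through $g_2$, $f_2$, $f_1$ and $g_1$, in this order. Let $\theta\in[0,\kappa]$ be the travel time along this path. We join $g_2$, $f_2$, $f_1/\delta$ and $g_1/\delta$ into one function of $\theta$, and remove the diagonal terms of (3) by a continuous exponential weight. The resulting function $Z$ satisfies

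$$
\partial_tZ+\partial_\theta Z=d(\theta)Z(J(\theta),t),\qquad Z(0,t)=u(t).\tag{17}
$$

Here $d$ is bounded, and $J$ exchanges the two passages of the path through the same point of a road. On each of the four pieces of the path, $J$ is affine and decreasing. The $L^2$ and $L^\infty$ norms of $Z$ are equivalent to those of $X$.

Put $\zeta(r)=Z(r,0)$ for $r>0$ and $\zeta(r)=u(-r)$ for $r<0$. Let $Z_0(\theta,t)=\zeta(\theta-t)$, so that $Z_0(\theta,t)=u(t-\theta)$ for $t\ge\kappa$. The following is a version of the compactness result of [18].

**Lemma 3.** *System (17) is well posed for $L^2$ data and inputs, and for $t\le T$,*

$$
\|Z(t)-Z_0(t)\|_{L^\infty}\le C_T\big(\|Z(0)\|_{L^2}+\|u\|_{L^2(0,t)}\big).\tag{18}
$$

*The map $(Z(0),u)\mapsto Z(t)-Z_0(t)$ is compact into $L^2$.*

*Proof.* Integration along characteristics gives $Z=Z_0+\mathcal VZ$, where

$$
(\mathcal VZ)(\theta,t)=\int_0^{\min(\theta,t)}d(\theta-r)\,Z(J(\theta-r),t-r)\,dr .
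$$

This is a Volterra operator in time, both in $L^2$ and in $L^\infty$. Hence $Z=\sum_{k\ge0}\mathcal V^kZ_0$ is the unique solution.

In $\mathcal VZ_0$, the argument of $\zeta$ is $J(\theta-r)-t+r$. On each of at most four intervals, its derivative in $r$ is $1-J'\ge1$. A change of variable gives $|\mathcal VZ_0|\le4\|d\|_\infty\|\zeta\|_{L^1(-t,\kappa)}$. Summing the series in $L^\infty$ proves (18). Finally, a bounded operator from $L^2$ to $L^\infty(0,\kappa)$ is Hilbert–Schmidt as an operator into $L^2(0,\kappa)$. ∎

In particular, the semigroup $S(t)$ of (3)–(4) with $u=0$ is compact for $t\ge\kappa$. We use the following property of such semigroups [19, Ch. V.3]. Each half-plane $\operatorname{Re}s\ge-\nu$ contains finitely many spectral points of the generator, all of them eigenvalues of finite algebraic multiplicity. If $\Pi$ is the associated spectral projection, then $\|S(t)(I-\Pi)\|\le Ce^{-\nu't}$ for some $\nu'>\nu$.

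### B. Feedback law with flow control input at the junction

Suppose that no hidden mode has $\operatorname{Re}s\ge0$. Hidden modes are eigenvalues, so there is $\nu>0$ such that none has $\operatorname{Re}s\ge-\nu$. We apply the classical spectral decomposition method [20].

Let $\xi(X)\in\mathbb R^N$ be the coordinates of $\Pi X$. They are given by generalized adjoint eigenvectors. As in (9), solutions of (3)–(4) therefore satisfy $\dot\xi=\Lambda\xi+\beta u$ for a matrix $\Lambda$ and a vector $\beta$.

A left eigenvector of $\Lambda$ that annihilates $\beta$ would give a hidden mode with $\operatorname{Re}s\ge-\nu$. Hence $(\Lambda,\beta)$ is controllable by the Hautus test, and it remains so when two integrators are added at the input. Choose gains such that

$$
\dot{\hat\xi}=\Lambda\hat\xi+\beta u,\qquad \ddot u=k^\top\hat\xi+k_0u+k_1\dot u\tag{19}
$$

has all its poles in $\operatorname{Re}s<-\nu$. The controller consists of (19) and the updates

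$$
\hat\xi(t)=\xi(X(t))\qquad\text{at } t=0,T,2T,\dots\tag{20}
$$

For the linear system we take $u(0)=\dot u(0)=0$. For the nonlinear system we take the values of $g_2(0,0)$ and $\partial_tg_2(0,0)$ determined by $X^0$ and (1).

**Theorem 2.** *For given lengths, the following are equivalent.*

1. *The nonlinear network (1)–(2) is locally exponentially stabilizable.*
2. *The linearized network (3)–(4) is exponentially stabilizable.*
3. *No hidden mode has $\operatorname{Re}s\ge0$.*

*In that case (19)–(20) stabilizes both systems when $T$ is large enough.*

*Proof.* *Necessity of 3.* Let $s\in\mathcal H$ with $\operatorname{Re}s\ge0$, and let $\ell$ be its functional. By (9), the linear system satisfies $\ell(X(t))=e^{st}\ell(X^0)$ for every input. This excludes 2.

A small $C^1$ solution of (1)–(2) satisfies (3)–(4) up to interior and boundary errors of size $O(\|X(t)\|_{C^1}^2)$. Hence $\frac d{dt}\ell(X)=s\ell(X)+O(\|X\|_{C^1}^2)$. If (7) holds, we multiply by $e^{-st}$ and integrate over $(0,\infty)$ to obtain

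$$
|\ell(X^0)|\le C\|X^0\|_{C^1}^2 .
$$

Take $X^0=\varepsilon\bar X$, where $\bar X$ is smooth, is supported in the interior of the roads, and has $\ell(\bar X)\ne0$. Letting $\varepsilon\to0$ gives a contradiction. This excludes 1.

*Sufficiency, linear system.* Here $\hat\xi=\xi(X)$ at all times, so $\xi$, $u$ and $\dot u$ decay at a rate larger than $\nu$.

Split $[0,t]$ into intervals $I_k$ of length one, the last possibly shorter, with right endpoints $t_k$. Then $X(t)=S(t)X^0+\sum_kS(t-t_k)Y_k$, where $\|Y_k\|_{L^2}\le C\|u\|_{L^2(I_k)}$ by Lemma 3. Applying $I-\Pi$ and summing shows that $(I-\Pi)X$ decays in $L^2$ at rate $\nu$. This proves 2.

The same argument applies to any $u(0)$ and $\dot u(0)$. Using also (18) on $[t-\kappa,t]$, we get for $t\ge\kappa$

$$
\|X(t)\|_{L^\infty}+|\dot u(t)|\le Ce^{-\nu t}\big(\|X^0\|_{L^2}+|u(0)|+|\dot u(0)|\big).\tag{21}
$$

*Sufficiency, nonlinear system.* After folding both roads onto one interval, (1)–(2) with input $u$ is a diagonal quasilinear system with nonzero speeds. Its incoming boundary values are smooth functions of the outgoing ones and of $u$. The semi-global existence theorem [21, Ch. 2], [22] gives the following. For each $T$, sufficiently small $C^1$ data $(X^0,u)$ that satisfy the compatibility conditions produce a unique $C^1$ solution on $[0,T]$, of $C^1$ norm at most $C_T(\|X^0\|_{C^1}+\|u\|_{C^1})$.

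Let $T\ge3\kappa$, and let $\varepsilon=\|X^0\|_{C^1}$ be small. On $[0,T]$, the input (19) depends only on $X^0$ and satisfies $\|u\|_{C^1}\le C\varepsilon$. The solution satisfies (3)–(4) with errors bounded by $C_T\varepsilon^2$. By the Volterra equation in Lemma 3, it is within $C_T\varepsilon^2$ in $L^\infty$ of the linear solution with the same data. Thus (21) gives

$$
\sup_{T-2\kappa\le t\le T}\big(\|X(t)\|_{L^\infty}+|\dot u(t)|\big)\le\mathcal E:=Ce^{-\nu T}\varepsilon+C_T\varepsilon^2,\tag{22}
$$

with $C$ independent of $T$.

To estimate derivatives, put $F_i=\partial_tf_i+b_ig_i$ and $G_i=\partial_tg_i-a_if_i$. Since $m_i+n_i=1$, equations (3) imply

$$
(m_i\partial_t+\partial_y)F_i=-a_iF_i+O(|X|),\qquad (n_i\partial_t-\partial_y)G_i=b_iG_i+O(|X|).
$$

For a $C^1$ solution of (1), the time derivative of each Riemann variable satisfies the differentiated equation along its own characteristics. The same two relations therefore hold along the nonlinear characteristics, with additional errors bounded by $C_T\varepsilon^2$.

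Enlarge $C_T$ in (22) to cover these errors, and differentiate the boundary conditions. On $[T-2\kappa,T]$, up to errors $O(\mathcal E)$, we have $F_i=G_i$ at the outer ends, and $F_1=\delta F_2$ and $G_2=0$ at the junction.

Now follow a characteristic backward from any point at time $T$, along the path of Section IV-A. For small $\varepsilon$ it reaches the input within time $2\kappa$. Integrating along it gives $|F_i|+|G_i|=O(\mathcal E)$ at time $T$. The space derivatives are recovered from (1). Hence, with new constants,

$$
\|X(T)\|_{C^1}\le(Ce^{-\nu T}+C_T\varepsilon)\,\|X^0\|_{C^1},
$$

where $C$ is still independent of $T$.

Choose $T$ large, and then $\varepsilon_0$ small, so that the factor is at most $1/2$. The state $X(T)$ is compatible, and $u(T)$ and $\dot u(T)$ are the values it determines. The argument can therefore be repeated on each period, which proves (7). ∎

### C. Stabilizability for all road lengths

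We can now state the main result.

**Theorem 3.** *Consider the nonlinear network (1)–(2) under Assumption 1.*

1. *If $b_2=0$, it is locally exponentially stabilizable for all $L_1,L_2>0$.*
2. *If $b_2\neq0$, it is locally exponentially stabilizable for all $L_1,L_2>0$ if and only if*
$$
\sigma_1\le\max\{0,\sigma_2\}.\tag{23}
$$
3. *If $b_2\ne0$ and (23) fails, infinitely many pairs $(L_1,L_2)$ have a nonreal hidden mode with $\operatorname{Re}s>0$. For each $L_1$, stabilizability fails for at most finitely many $L_2$.*

*Proof.* If $b_2=0$, then $\mathcal H$ is empty. If (23) holds, then (13) excludes hidden modes with $\operatorname{Re}s\ge0$. In both cases Theorem 2 gives stabilizability.

Suppose that $b_2\ne0$ and $\sigma_1>\max\{0,\sigma_2\}$. Then $b_1>a_1>0$. Fix $t_1\in(0,1)$ with $t_1\sigma_1+(1-t_1)\sigma_2>0$, and apply Theorem 1 with $\kappa_1=t_1\kappa$ and $\kappa\to\infty$. We obtain infinitely many pairs with a hidden mode in $\operatorname{Re}s>0$. These modes are nonreal by (13), and the pairs are not stabilizable by Theorem 2.

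Finally, fix $L_1$. By (12), each zero of $D_1(\cdot,-\kappa_1)$ is an eigenvalue of the generator of $S$, with an eigenvector that vanishes on road 2. So only finitely many zeros have $\operatorname{Re}s\ge0$, and they are nonreal by Lemma 2.

For such an $s$, the function $\eta\mapsto D_2(s,\eta)$ is a nonzero solution of $4D''=K_2^2D$. If it had two positive zeros, $K_2^2$ would be real. This would give $\operatorname{Re}s=\sigma_2$, contrary to Lemma 2. Each $s$ is therefore hidden for at most one $L_2$. ∎

**Remark 1.** Dissipativity does not remove the critical lengths. With $U_0=0$ and without the off-diagonal terms of (3), the junction value obeys

$$
u(t)=(1-\delta)e^{\sigma_2\kappa_2}u(t-\kappa_2)+\delta e^{\sigma_1\kappa_1+\sigma_2\kappa_2}u(t-\kappa).
$$

Stability of this principal part is the kind of assumption made in [8] and [12]. It holds if

$$
|1-\delta|e^{\sigma_2\kappa_2}+\delta e^{\sigma_1\kappa_1+\sigma_2\kappa_2}<1.\tag{24}
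$$

Suppose that $\sigma_2<0<\sigma_1$ and $0<\delta|b_2|<b_1$. Choose $\chi$ with $\ln|b_2/b_1|<\chi<-\ln\delta$, and let $\kappa\to\infty$ along the line $\sigma_1\kappa_1+\sigma_2\kappa_2=\chi$. Then $r_0$ is a fixed positive multiple of $1/\kappa$, while the errors in Theorem 1 are exponentially small. We obtain infinitely many pairs that satisfy (24) and have a growing hidden mode.

### D. Backstepping on the incoming road alone

With the input $u$, road 2 is a $2\times2$ system that does not depend on road 1. We remove its diagonal terms by exponential weights and apply the linear result of [23]. It provides backstepping kernels $k^f$ and $k^g$, depending only on road 2, such that

$$
u(t)=\int_{-\kappa_2}^0\big(k^f(y)f_2(y,t)+k^g(y)g_2(y,t)\big)\,dy\tag{25}
$$

gives a well-posed closed loop in $L^2$ with $f_2=g_2=0$ for $t\ge\kappa_2$. The ramp flow defined by (5) and (25) uses no measurement from the interior of road 1.

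**Theorem 4.** *The law (5), (25) exponentially stabilizes the linearized network for all $L_1,L_2>0$ if and only if $\sigma_1\le0$.*

*Proof.* For $t\ge\kappa_2$ we have $u=0$, and the state lies in the $S$-invariant subspace $\{f_2=g_2=0\}$. The restriction of $S$ to this subspace is eventually compact. By (12), the eigenvalues of its generator are the zeros of $D_1(\cdot,-\kappa_1)$. If $\sigma_1\le0$, they all have negative real part by Lemma 2, and exponential stability follows.

If $\sigma_1>0$, apply Theorem 1 with auxiliary coefficients $a_2>0>b_2$, as in the proof of Theorem 3. For some $\kappa_1$, this gives a zero of $D_1(\cdot,-\kappa_1)$ with positive real part. Its eigenvector vanishes on road 2 and generates a growing closed-loop solution. ∎

### E. Exact controllability

The last result uses a compactness–uniqueness argument, a standard method for which we refer to [24].

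**Theorem 5.** *Let $b_1,b_2>0$. The linearized network is exactly controllable in $L^2$ for all $L_1,L_2>0$ if and only if $\sigma_1\le\sigma_2$. In that case it is exactly controllable in time $T$ if and only if $T\ge\kappa$.*

*Proof.* If $\sigma_1>\sigma_2$, Theorem 1 gives lengths with a hidden mode, and (9) excludes controllability. Assume now that $\sigma_1\le\sigma_2$. Then $\mathcal H$ is empty by Lemmas 1 and 2.

Start from $Z(0)=0$. If $T<\kappa$, Lemma 3 shows that $u\mapsto Z(T)|_{(T,\kappa)}$ is compact, so it is not onto. For $T=\kappa$, the map $u\mapsto Z(\kappa)$ is an isomorphism plus a compact operator. It is therefore onto if it is injective. Larger times follow by waiting first.

Suppose that $Z(0)=Z(\kappa)=0$, and extend the solution by zero in time. Let $E_i\in L^2$ be the trace of $f_i$ at the outer end of road $i$. All Laplace transforms are entire. By (12) and $f_1(0,t)=\delta f_2(0,t)$,

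$$
\hat E_1e^{\Gamma_1\kappa_1}D_1(s,-\kappa_1)=\delta\hat E_2e^{-\Gamma_2\kappa_2}D_2(s,\kappa_2).\tag{26}
$$

The condition $f_2=g_2$ at $y=-\kappa_2$ is well posed in both time directions. By finite speed of propagation, $E_2$ is thus supported in $[n_2\kappa_2,\ \kappa-m_2\kappa_2]$. This interval has length $\kappa_1$. If $t_0$ is its midpoint, the Cauchy–Schwarz inequality gives

$$
|e^{st_0}\hat E_2(s)|\le C|\operatorname{Re}s|^{-1/2}e^{\kappa_1|\operatorname{Re}s|/2}.
$$

Since $\mathcal H$ is empty, (26) shows that $W=e^{st_0}\hat E_2/D_1(s,-\kappa_1)$ is entire. It has order at most one, being an entire quotient of two such functions. With the branch $K_1\sim s$, we have

$$
D_1(s,-\kappa_1)=(1+O(s^{-1}))\,e^{K_1\kappa_1/2}-\frac{b_1}s(1+O(s^{-1}))\,e^{-K_1\kappa_1/2}.
$$

Hence $W\to0$ on the rays $\arg s=\pm\pi/4$, and $W=O(|s|)$ on the rays $\arg s=\pm3\pi/4$. The Phragmén–Lindelöf principle in the four sectors shows that $W$ is a polynomial, so $W=0$. Thus $E_2=0$. The transformed solution then vanishes on road 2, and $u=0$. ∎

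In particular, consider an unstable freeway with the same coefficients on both sides of the ramp. Its linearization is exactly controllable wherever the ramp is placed, and the minimal time does not depend on the position.

## V. Numerical Example

The modes constructed in Theorem 1 have high frequency. The following example shows a hidden mode on ordinary traffic scales. The values are rounded and are not used in any proof.

| | $\lambda_i$ (m/s) | $\mu_i$ (m/s) | $c_i$ (m/s) | $\tau_i$ (s) | $L_i$ (m) | $\sigma_i$ (s$^{-1}$) |
|---|---|---|---|---|---|---|
| Outgoing road | 12 | 1.5 | 5.632 | 25.19 | 500 | $5.04\times10^{-3}$ |
| Incoming road | 8 | 4 | 4.689 | 49.56 | 893.6 | $-6.34\times10^{-3}$ |

We take $U^\star=0$, which gives $\delta=8/9$. The outgoing road is absolutely unstable, and the incoming road is convectively unstable. At

$$
s\approx(4.005+21.51\,\mathrm j)\times10^{-3}\ \mathrm s^{-1},
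$$

we find $K_1\kappa_1\approx-0.570+\tfrac{7\pi}4\mathrm j$ and $K_2\kappa_2\approx3.535+\tfrac{9\pi}4\mathrm j$. Both sides of the first equality in (15) are then approximately $1.25(1+\mathrm j)$ on road 1 and $24.2(1+\mathrm j)$ on road 2.

This hidden oscillation has a period of about 292 s, and its amplitude doubles every 173 s. The left side of (24) is about $0.72$, so the boundary couplings are dissipative.

## VI. Concluding Remarks

For two congested roads with prescribed outer flows, local exponential stabilization from the junction can fail only if the outgoing road is absolutely unstable and has a larger absolute growth rate than the incoming road. In that case it does fail at critical lengths, unless the incoming road is marginally stable as in [8].

Our feedback laws cancel the reflections at the junction through (5), and we have not studied their robustness to delays. The nonlinear obstruction concerns the estimate (7). It remains open whether the quadratic terms allow a weaker form of stabilization at a critical length.
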